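# Linear in Size, Exponential in Effect: Scale Vectors Turn Muon into an Optimizer for Grothendieck's Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale vectors add $O(d)$ parameters to a $d\times d$ layer, and they lower the pre-training loss even against tuned Muon baselines. Existing theory does not say whether better tuning could replace them, or whether their benefit survives as width grows. We answer both questions for Muon with weight decay and normalized scale vectors. *First*, we observe that with a scale vector on each side, the reachable layers form a convex body, the unit ball of Grothendieck's factorization norm. No design that maps bounded inputs to outputs of bounded mean magnitude can enlarge this body by more than a factor $1.783$. *Second*, we prove that training by backpropagation, with damped orthogonalization and a small floor on one scale vector, minimizes every smooth convex loss over the reachable set in polynomial time. *Third*, we prove that the gain can be exponential. There is a loss on which the standard scale vector needs $O(\log d)$ steps, while Muon, Shampoo and momentum methods without it need $\Omega(\sqrt{d/\log d})$ under every tuning. At convergence, a second scale vector can reduce the sample complexity from order $d^2$ to order $d$. *Finally*, we give a new scale-vector update with error $O(\log(dT)/T)$ and one orthogonalization per step. This rate is optimal up to logarithms among all deterministic first-order methods, and it separates dual placement exponentially from either one-sided placement.

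## 1 Introduction

A scale vector multiplies the input or output channels of a linear layer. It can be absorbed into the weight matrix, so it appears to be redundant. Wang et al. [1] found that it nevertheless matters in language-model pre-training. They obtained further gains by placing one on each side of the matrix (*dual placement*, DP) and by writing each as a scalar times a normalized direction (OR). Their combined strategy also improves on Muon [6]. Row and column gains were found useful in [2, 3] as well.

The theory in [1] explains these gains by preconditioning. It compares gradient flows on isotropic linear regression, and for DP its global comparison needs a teacher with at most one nonzero entry in each row and column. Any gradient flow can be made faster by rescaling time, so such comparisons leave the main practical questions open. Could a better-tuned optimizer give the same gain? Does the gain persist at large width? Is there a much better design than DP?

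We answer these questions by taking weight decay into account. It confines Muon's matrix to a spectral ball, and a scale vector cannot be absorbed without leaving that ball. **Our contributions** are as follows.

- **Geometry.** (Section 2.1) Under Muon, DP with OR reaches exactly the unit ball of Grothendieck's factorization norm. Grothendieck's theorem then shows that this design is the best possible up to a constant.
- **Global convergence.** (Section 2.2) Simultaneous discrete-time training of the matrix and its scale vectors reaches the global optimum of every smooth convex loss. With one scale vector, the number of steps is logarithmic in the width and polynomial in the rank of the target.
- **Separations from tuned baselines.** (Section 2.3) Scale vectors can reduce the number of steps from nearly $\sqrt d$ to $\log d$. At convergence, dual placement can reduce the number of samples from $d^2$ to $d$.
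- **An optimal update.** (Section 3) A function-preserving update of the scale vectors attains error $O(\log(dT)/T)$ for targets of any rank. We prove a nearly matching lower bound, and a stationarity guarantee for nonconvex losses of many layers.

Appendix A discusses related work and the origin of the tools we use.

## 2 Understanding Scale Vectors under Muon

**Notations.** For vectors, $\|\cdot\|$ is the Euclidean norm and $D_x=\operatorname{diag}(x)$. Products $\odot$, quotients and squares of vectors are entrywise. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm nuc}$ are the spectral, Frobenius and nuclear norms. We write
$$\operatorname{polar}_\tau(M)=M(M^\top M+\tau^2I)^{-1/2},$$
and $\operatorname{polar}=\operatorname{polar}_0$ for its limit as $\tau\downarrow0$. Logarithms are natural, and $O(\cdot)$ hides absolute constants.

### 2.1 Geometry of Scale Vectors

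A DP layer computes $x\mapsto\gamma^{\rm a}\odot W(\gamma^{\rm b}\odot x)$. Under OR, each $\gamma$ is a scalar times a unit vector. We hold the scalars fixed and absorb them into the loss, together with the weight-decay coefficient. A Muon step then has the form $W\leftarrow(1-\eta)W+\eta U$ with $\|U\|_{\rm op}\le1$, and it preserves $\|W\|_{\rm op}\le1$.

**Setting 2.1.** The effective matrix is $A=D_aWD_b\in\mathbb R^{m\times d}$, where $\|a\|=\|b\|=1$ and $\|W\|_{\rm op}\le1$. As in [1], training starts from $W_0=0$ and uniform scale vectors, here $a_0=\mathbf 1/\sqrt m$ and $b_0=\mathbf 1/\sqrt d$. A *placement* declares each of $a,b$ to be *trained* or *frozen* at its initial value. The standard architecture trains only $b$, and DP trains both. Let $\mathcal K$ be the set of effective matrices that the placement can represent.

Any design can be enlarged by multiplying it by a large constant, so a comparison needs a bound on the outputs. We use
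$$\mathcal S=\{A:\ \|Ax\|_1\le\|x\|_\infty\text{ for all }x\}.$$
Up to a choice of units, these are the layers that map bounded inputs to outputs of bounded mean magnitude. A layer without scale vectors already attains this bound for some $W$.

> *How much of $\mathcal S$ can $m+d$ extra parameters reach?*

**Proposition 2.2** (Reachable layers).

1. For every placement, $\mathcal K$ is a symmetric convex body contained in $\mathcal S$.
2. If both sides are trained, then $\mathcal S\subseteq K_G\,\mathcal K$, where $K_G<1.783$ is Grothendieck's constant.
3. An inclusion $\mathcal S\subseteq R\,\mathcal K$ requires $R\ge\sqrt m$ if $a$ is frozen, $R\ge\sqrt d$ if $b$ is frozen, and $R\ge\sqrt{md}$ if both are.

This is classical factorization theory [11, 12], applied to the design of [1]. It implies that any parameterization whose layers lie in $\mathcal S$, with any number of extra parameters, reaches a subset of $1.783$ times the DP body.

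**Both OR and the spectral ball matter.** If the scale vectors were only bounded entrywise, the reachable set would again be a spectral ball. If $W$ ranged over a Frobenius ball, even linear losses would have bad local minima. For example, minimizing $-A_{11}-2A_{22}$ over $\|W\|_{\rm F}\le1$ leaves $-(a_1^2b_1^2+4a_2^2b_2^2)^{1/2}$. This has a local minimum of value $-1$ at $a=b=e_1$, whereas its global minimum is $-2$.

**Regular losses.** Let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$. Its dual is
$$\|G\|_\circ=\max_{a,b}\|D_aGD_b\|_{\rm nuc},$$
where the maximum respects the placement. For DP this is the $\gamma_2$ norm [13]. We call a differentiable loss $L:\mathbb R^{m\times d}\to\mathbb R$ *regular* if
$$\|\nabla L(A)\|_\circ\le1\ \text{ on }\mathcal K,\qquad \|\nabla L(A)-\nabla L(A')\|_\circ\le\|A-A'\|_{\mathcal K}\ \text{ for all }A,A'.$$
We write $L^\star=\min_{\mathcal K}L$.

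Every loss with a Lipschitz gradient is regular after rescaling. Per-channel moment bounds give regularity with no rescaling, whatever the correlations between channels.

- For the standard placement, take $L(A)=\mathbb E\,\ell(\sqrt m Ax;y)$, where $\ell$ is $1$-Lipschitz and $1$-smooth in the Euclidean norm and $\mathbb Ex_j^2\le1$. Regularity follows from $\mathbb E\|\sqrt m\,\Delta x\|^2\le\sum_jb_j^2\,\mathbb Ex_j^2\le1$ for $\Delta=D_aWD_b\in\mathcal K$.
- For DP, take $L(A)=\mathbb E\,\ell(z^\top Ax;y)$ with $|\ell'|,|\ell''|\le1$ and $\mathbb Ez_i^2x_j^2\le1$. This is the form of a scalar-output network linearized in one layer. Here $\mathbb E(z^\top\Delta x)^2\le\sum_{i,j}a_i^2b_j^2\,\mathbb Ez_i^2x_j^2\le1$.

### 2.2 Global Convergence with Scale Vectors

Although $\mathcal K$ is convex, the training objective $f(a,W,b)=L(D_aWD_b)$ is not. We study the simultaneous updates
$$
\begin{aligned}
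W_{t+1}&=(1-\eta)W_t+\eta\operatorname{polar}_\tau(-\nabla_Wf),\\
a_{t+1}&\propto a_t-\kappa(I-a_ta_t^\top)\nabla_af,\qquad
b_{t+1}\propto b_t-\kappa(I-b_tb_t^\top)\nabla_bf .
\end{aligned}\tag{1}
$$
Here $\propto$ means normalization to unit length, and a frozen vector is not updated. The first line is damped Muon with weight decay. The second is a gradient step through the OR normalization.

When both sides are trained we add one safeguard. Before normalizing the shorter vector, we raise any entry below $\varepsilon/\sqrt{\min(m,d)}$ to that value.

**Theorem 2.3** (Global convergence). There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $L$ be convex and regular, let $A^\star\in\mathcal K$, and let $0<\varepsilon\le\varepsilon_0$. Take

- any $k\ge\max(1,\operatorname{rank}A^\star)$ if exactly one side is trained;
- $k=4\min(m,d)/\varepsilon^2$ if both sides are trained.

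Run (1) with $\tau=\varepsilon/k$, $\eta=\tau/2$ and $\kappa=\varepsilon^2\tau^6$. Then for all $T\ge1/\kappa$,
$$\frac1T\sum_{t<T}L(A_t)-L(A^\star)\ \le\ \frac{\log(md)}{4\kappa T}+C\varepsilon .$$

Thus $O(k^6\varepsilon^{-9}\log(md))$ steps give error $O(\varepsilon)$. We have not optimized the exponents. The theorem assumes nothing about isotropy or the support of the target.

**Key mechanism.** Let $M=-\nabla_Wf$ and $U=\operatorname{polar}_\tau(M)$. Define the *channel scores*
$$r_i=\frac{(MU^\top)_{ii}}{a_i^2},\qquad s_j=\frac{(M^\top U)_{jj}}{b_j^2}.\tag{2}$$
Regard $a^2$ and $b^2$ as budgets distributed over the channels. A score is then the descent that a channel contributes to Muon's direction per unit of its budget. Lemma B.1 shows that these $m+d$ numbers bound the descent available anywhere in $\mathcal K$. When $W$ tracks $U$, backpropagation performs multiplicative weights on the budgets with these scores as rewards.

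The difficulty is that a useful channel starts with a tiny budget. We therefore prove that $W$ tracks $U$ in every row relative to that row's own scale, however small it is. The proof is in Appendix B.2.

### 2.3 Necessity of Scale Vectors

> *Can a tuned optimizer do as well without the scale vector?*

Call a method *column-confined* if $A_0=0$ and the columns of each $A_t$ lie in the span of the columns of $\nabla L(A_0),\dots,\nabla L(A_{t-1})$. Define *row-confined* in the same way.

Gradient descent, momentum methods, Shampoo and Muon (with exact, damped or Newton–Schulz orthogonalization) are column-confined whenever the layer has no output-side scale vector. This holds for every schedule, momentum and weight decay. It also holds if scalar multipliers and an input-side scale vector are trained by any rule, since multiplication on the right cannot enlarge a column space. Without an input-side scale vector, these methods are row-confined.

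**Theorem 2.4** (Separation in steps). Let $N\ge4$ be a power of two. Fix a placement with at least one trained side, and suppose each trained side has length at least $121N^2\log N$. There is a convex regular loss, with a rank-one minimizer over $\mathcal K$, such that
$$L(A_t)-L^\star\ge\tfrac12\qquad\text{for all }t<N$$
for every column-confined method if the placement trains $a$, and for every row-confined method if it trains $b$.

The competing method need not stay in $\mathcal K$, and it may be tuned to the loss. Take $m=d$ and the standard placement. By Theorem 2.3 with $k=1$, training by (1) reaches excess loss $1/4$ within $O(\log d)$ steps. Once the scale vector is removed, all the methods above need $\Omega(\sqrt{d/\log d})$ steps.

**The gain can persist at convergence.** Least squares with $n$ whitened inputs and unit Gaussian label noise has, up to an additive constant, the loss $\frac12\|A-Y\|_{\rm F}^2$. Here $Y=A^\star+Z/\sqrt n$, and $Z$ has independent standard normal entries. Let $\hat A_R$ be the minimizer over $R\,\mathcal K$. Tuning $R$ amounts to tuning the weight decay.

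**Theorem 2.5** (Separation in samples). Let $m=d$.

1. If both sides are trained, then $\mathbb E\|\hat A_1-A^\star\|_{\rm F}^2\le4\sqrt{d/n}$ for every $A^\star\in\mathcal K$, and in particular for $A^\star=e_1e_1^\top$.
2. Suppose some side is frozen, $A^\star=e_1e_1^\top$ and $n\le d^2/100$. With probability tending to one as $d\to\infty$, we have $\|\hat A_R-A^\star\|_{\rm F}>1/10$ for all $R>0$ simultaneously.

> **Takeaway.** *Under Muon with weight decay, scale vectors change the norm in which the layer is optimized. The resulting gain can grow with width, and tuning cannot replace it.*

## 3 Improving the Training of Scale Vectors

For DP on a square layer, the bound in Theorem 2.3 is polynomial in $d$. In this section we make it logarithmic.

### 3.1 Function-Preserving Updates

**Two sources of delay.** Backpropagation scores a channel through $W_t$, which is an average of old Muon directions. Moreover, changing a scale vector rescales every update stored in $W_t$. Both effects force $\kappa$ to be small in our analysis. We remove the first by using the scores (2) directly. We remove the second by rescaling $W$ so that the effective matrix does not change.

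**Function-preserving update (FP).** Start from $A_0=0$ and uniform scale vectors. Given a gradient estimate $G_t$, set $M_t=-D_{a_t}G_tD_{b_t}$ and $U_t=\operatorname{polar}(M_t)$, and compute the scores (2). Then update
$$
\begin{aligned}
A_{t+1}&=(1-\eta_t)A_t+\eta_tS_t,\qquad S_t=D_{a_t}U_tD_{b_t},\\
a_{t+1,i}&\propto a_{t,i}\,e^{\min(r_{t,i},5)/20},\qquad
b_{t+1,j}\propto b_{t,j}\,e^{\min(s_{t,j},5)/20}.
\end{aligned}\tag{3}
$$
A frozen vector is again not updated. In the coordinates $W=D_{a_t}^{-1}AD_{b_t}^{-1}$, the first line is exactly a Muon step with weight decay. The overhead is $O(m+d)$ stored numbers and $O(md)$ operations per step. The iterates stay in $\mathcal K$ by convexity.

**Theorem 3.1** (Rate of FP). Fix any placement, and let $L$ be convex and regular. Run (3) with $\eta_t=1/(t+1)$ and estimates satisfying $\|G_t\|_\circ\le1$. Put $\zeta_t=\|G_t-\nabla L(A_t)\|_\circ$. Then for every $T\ge1$,
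$$L(A_T)-L^\star\ \le\ \frac{5\log(md)+6\log T+8}{T}+\frac8T\sum_{t<T}\zeta_t .$$

The bound concerns the last iterate and has no rank condition. It holds pathwise, so $\zeta_t$ can account for minibatch noise or for the lag of a momentum average.

**Key mechanism.** An exact Frank–Wolfe step over the DP body requires solving a semidefinite program. FP lets the scale vectors track its solution, with one multiplicative update per step. The usual analysis of multiplicative weights would give $1/\sqrt T$, and it would need bounded scores. Two facts give $1/T$.

- The error caused by clipping the scores is quadratic in $\|\nabla L(A_t)-\nabla L(A^\star)\|_\circ$, where $A^\star$ is a minimizer. Smooth convexity supplies a negative term that cancels it.
- Each scale-vector update increases $\|D_aGD_b\|_{\rm nuc}$ in proportion to the variance of the clipped scores. This nuclear norm is at most $1$ and the gradient drifts slowly, so the variances sum to $O(\log T)$.

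**Nonconvex networks.** For a loss of several matrices, of sizes $m_l\times d_l$, let $\mathcal K$ be the product of their bodies, and define regularity as before. The usual stationarity measure is $\operatorname{gap}(A)=\max_{S\in\mathcal K}\langle\nabla L(A),A-S\rangle$.

**Theorem 3.2** (Nonconvex losses). Let $L$ be regular and $0<\varepsilon\le1$. Put $H=\sum_l(5\log(m_ld_l)+2)$ and $N=\lceil H/\varepsilon\rceil$. Run (3) on every matrix with exact gradients and $\eta_t=\varepsilon/N$. Every $N$ steps, reset the scale vectors to uniform and keep $A_t$. Then some $t<N\lceil\varepsilon^{-2}\rceil=O(H\varepsilon^{-3})$ has $\operatorname{gap}(A_t)\le13\varepsilon$.

### 3.2 Optimality

No deterministic first-order method improves on Theorem 3.1 by more than logarithmic factors, whatever its parameterization or its cost per step.

**Theorem 3.3** (Lower bound). Let both sides be trained, and let $N$ be a power of two with $4\le N\le\min(m,d)$. Consider any deterministic method that chooses $A_t$ from the values and gradients of the loss at $A_0,\dots,A_{t-1}$. There is a convex regular loss such that
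$$L(A_t)-L^\star\ge\frac1{60N\log N}\qquad\text{for all }t<N.$$

### 3.3 A Unified View of Placements

Table 1 compares the placements on a $d\times d$ layer. The step counts refer to the single loss that Theorem 2.4 provides for DP, and their lower bounds apply to confined methods. The sample counts refer to the target $e_1e_1^\top$ of Theorem 2.5.

**Table 1.** Effect of placement at a fixed small accuracy.

| Trained sides | Radius needed to cover $\mathcal S$ | Steps | Samples at convergence |
|---|---|---|---|
| None | $\ge d$ | $\Omega(\sqrt{d/\log d})$ | $\Omega(d^2)$ |
| One | $\ge\sqrt d$ | $\Omega(\sqrt{d/\log d})$ | $\Omega(d^2)$ |
| Both | $<1.783$ | $O(\log d)$ with FP | $O(d)$ |

## 4 Conclusion

Two normalized scale vectors turn Muon into an optimizer over Grothendieck's ball. This ball is the largest possible up to a constant, training over it converges globally, and FP does so at a nearly optimal rate. Omitting a scale vector can cost exponentially more steps.

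The results have limits. Global optimality needs a loss that is convex in the effective matrix. The separations are asymptotic worst-case statements, and Theorem 2.4 does not cover entrywise matrix optimizers such as Adam. Theorem 2.3 has no momentum and trains the scale vectors by gradient steps, whereas [1] uses AdamW for them. We have not tested FP in pre-training. It remains open whether backpropagation alone gives DP a step count logarithmic in the width on square layers.

## References

[1] M. Wang, S. Zhu, Y. Fang, B. Li, K. Shen, S. Zhong. Negligible in size, significant in effect: On scale vectors in large language models. arXiv:2605.26895, 2026.

[2] M. Velikanov et al. Learnable multipliers: Freeing the scale of language model matrix layers. arXiv:2601.04890, 2026.

[3] A. Hägele, A. Hernández-Cano, A. Kosson, M. Jaggi. Improving neural network training by decoupling the magnitude and direction of weight vectors. arXiv:2606.25971, 2026.

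[4] K. Lion, F. Hübler, B. Li, A. Orvieto, N. He. Muown: Row-norm control for Muon optimization. arXiv:2605.10797, 2026.

[5] D. Chang et al. MuonEq: Balancing before orthogonalization with lightweight equilibration. arXiv:2603.28254, 2026.

[6] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[7] T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.

[8] L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. Preprint, 2025.

[9] M.-E. Sfyraki, J.-K. Wang. Lions and Muons: Optimization via stochastic Frank–Wolfe. Preprint, 2025.

[10] H. Wang, Y. Wu, M. Liwang, X. Yi, Y. Hong. Convergence of practical Muon. arXiv:2609.33152, 2026.

[11] G. Pisier. Grothendieck's theorem, past and present. Bull. Amer. Math. Soc., 2012.

[12] J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. SODA, 2009.

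[13] T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. CCC, 2008.

[14] S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.

[15] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[16] E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.

[17] J. Li, T. Nguyen, C. Hegde, R. Wong. Implicit regularization for group sparsity. ICLR, 2023.

[18] M. Warmuth, S. Vishwanathan. Leaving the span. COLT, 2005.

[19] M. Warmuth, W. Kotłowski, E. Amid. A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. ALT, 2021.

[20] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

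[21] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

[22] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci., 1997.

[23] P. Stock, B. Graham, R. Gribonval, H. Jégou. Equi-normalization of neural networks. ICLR, 2019.

[24] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[25] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

## Appendix A Related Works

**Learnable gains.** DP and OR are taken from [1], and related designs are studied empirically in [2, 3]. The idea that multipliers free a layer from a scale imposed by weight decay appears in [2]. Muown [4] trains row magnitudes alongside Muon, and MuonEq [5] rescales rows and columns before orthogonalization. Both have stationarity guarantees. *In contrast*, we identify the reachable set, prove global optimality over it, and separate the placements from tuned baselines. We know of no earlier global guarantee for Muon with trained scale vectors on general convex losses.

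**Muon as constrained optimization.** The view of Muon with weight decay as a method over the spectral ball is developed in [7, 8, 9]. Smoothed orthogonalization is related to a spectral regularizer in [8, 10], and we use this idea in Step II of Appendix B.2. *In contrast*, the spectral ball here moves with the scale vectors, and we compete with the union of all these balls.

**Reparameterization and lower bounds.** Acceleration by overparameterization goes back to [15]. Product parameterizations can imitate multiplicative weights [16] and recover group-sparse vectors [17]. Hadamard constructions separate such methods from span-restricted or rotation-invariant learners in sample complexity [18, 19]. Theorem 2.4 combines the Hadamard idea with the smoothed-maximum construction of [20] to bound the number of full-gradient steps. Theorem 3.3 is the argument of [20], embedded in the DP body.

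**Factorization norms.** The norms in Section 2.1 are classical [11, 13]. Tropp [12] computes the factorization of a given matrix by entropic mirror descent. Denisov et al. [14] iterate on the diagonal of a matrix square root to solve a fixed one-sided factorization problem. FP also draws on Frank–Wolfe [21], multiplicative weights [22] and function-preserving rescaling [23]. *In contrast* to solving a factorization problem for each gradient, FP tracks a changing gradient with logarithmic total error (Lemma C.1).

## Appendix B Proofs in Section 2

### B.1 Proofs in Section 2.1

**Proof of Proposition 2.2.** A matrix $A$ equals $D_aWD_b$ for some contraction $W$ if and only if
$$\begin{pmatrix}D_{a^2}&A\\A^\top&D_{b^2}\end{pmatrix}\succeq0 .$$
This condition is convex in $(A,a^2,b^2)$, so $\mathcal K$ is convex. It is compact and symmetric, and it contains a spectral ball. For $A\in\mathcal K$,
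$$|z^\top Ax|\le\|a\odot z\|\,\|b\odot x\|\le\|z\|_\infty\|x\|_\infty,\tag{4}$$
so $\mathcal K\subseteq\mathcal S$.

Claim 2 is Grothendieck's factorization theorem [11]: every real $A\in\mathcal S$ equals $D_aWD_b$ for some unit vectors $a,b$ and some $W$ with $\|W\|_{\rm op}\le K_G<1.783$.

For Claim 3, note that $e_1e_1^\top\in\mathcal S$, while every $A\in\mathcal K$ has $|A_{11}|\le|a_1b_1|$. ∎

We will often use the following consequences of the definitions:
$$\|D_xWD_y\|_{\mathcal K}\le\|x\|\,\|W\|_{\rm op}\|y\|,\qquad \|D_xGD_y\|_{\rm nuc}\le\|x\|\,\|G\|_\circ\|y\|.\tag{5}$$
On a trained side the vector is arbitrary. On a frozen side it must be a multiple of the frozen vector, possibly zero.

**Lemma B.1** (Certificate). Let $a,b$ have positive entries and let $\tau\ge0$. Put $M=-D_aGD_b$ and $U=\operatorname{polar}_\tau(M)$, and define $r,s$ by (2). Then $r,s\ge0$, and for all vectors $x,y$ and all $V$ with $\|V\|_{\rm op}\le1$,
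$$-2\langle G,D_xVD_y\rangle\le\langle x^2,r\rangle+\langle y^2,s\rangle+\tau\|VD_{y/b}\|_{\rm F}^2 .$$

**Proof.** By continuity we may assume $\tau>0$. Let $P=(M^\top M+\tau^2I)^{-1/2}$. The matrices $MU^\top=MPM^\top$ and $M^\top U=M^\top MP$ are positive semidefinite, so $r,s\ge0$.

With $X=D_{x/a}M$ and $Y=VD_{y/b}$, the left side of the claim equals
$$2\langle X,Y\rangle\le\operatorname{Tr}(XPX^\top)+\operatorname{Tr}(YP^{-1}Y^\top).$$
The first trace is $\langle x^2,r\rangle$. For the second, use $P^{-1}=M^\top U+\tau^2P\preceq M^\top U+\tau I$. Since $V^\top V\preceq I$,
$$\operatorname{Tr}(YM^\top UY^\top)\le\operatorname{Tr}(D_{y/b}M^\top UD_{y/b})=\langle y^2,s\rangle .\qquad∎$$

### B.2 Proofs in Section 2.2

**Proof of Theorem 2.3.** The algorithm commutes with transposition. We may therefore assume that $a$ is trained without a floor, and that $b$ is either frozen or trained with the floor $\underline b=\varepsilon/\sqrt d$.

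We drop the index $t$ and mark the next iterate by $+$. A bar denotes an average over $t<T$. Put $G=\nabla L(A)$, take $M,U,P,r,s$ as in Lemma B.1, and define
$$\ell=\langle M,W\rangle=-\langle G,A\rangle,\qquad \hat r_i=\frac{(MW^\top)_{ii}}{a_i^2},\qquad \hat s_j=\frac{(M^\top W)_{jj}}{b_j^2}.$$
Then $|\ell|\le1$, $-\nabla_af=a\odot\hat r$ and $-\nabla_bf=b\odot\hat s$. By (5), the gradient on a trained side has norm at most $1$.

Let $g_i$ and $\theta_i$ be the $i$-th rows of $M$ and $W$ divided by $a_i$, viewed as column vectors. By (5) with $x=e_i$, we have $\|g_i\|\le1$. Moreover,
$$\hat r_i=g_i^\top\theta_i,\qquad r_i=g_i^\top Pg_i .$$

*Step I: the scale vectors stay positive and move slowly.* We show by induction that $a_i>0$ and $\|\theta_i\|\le2/\tau$, and that $b_j\ge\underline b/(1+\kappa)$ if $b$ is trained. All three hold initially.

The update of $a$ is
$$a_i^+=a_i\,\frac{1+\kappa(\hat r_i-\ell)}{\nu_a},\qquad 1\le\nu_a\le1+\kappa^2.$$
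Normalizing a vector of length at least $1$ is a projection onto the unit ball, so $\|a^+-a\|\le\kappa$. By induction $|\hat r_i-\ell|\le3/\tau$. Hence $a_i^+>0$, $a_i/a_i^+=1+O(\kappa/\tau)$, and
$$\log(a_i^+/a_i)\ge\kappa(\hat r_i-\ell)-O(\kappa^2/\tau^2)\ge\kappa(\hat r_i-\ell)-O(\varepsilon\kappa).\tag{6}$$
The update of $W$ gives
$$\theta_i^+=\frac{a_i}{a_i^+}\big((1-\eta)\theta_i+\eta Pg_i\big).\tag{7}$$
Thus $\|\theta_i^+\|\le(1+O(\kappa/\tau))(2-\eta)/\tau$. This is at most $2/\tau$ when $\varepsilon_0$ is small, because $\kappa/\tau\le2\varepsilon^2\eta$.

Now let $b$ be trained. Put $v=b\odot(\hat s-\ell)$, so that $v\perp b$ and $\|v\|\le1$. The floor adds the vector $c=(\underline b\mathbf 1-b-\kappa v)_+$. By induction $c_j\le\kappa\underline b+\kappa|v_j|$, so $\|c\|\le2\kappa$. The normalizer $\nu_b=\|b+\kappa v+c\|$ is at least $\langle b,b+\kappa v+c\rangle\ge1$, and
$$\nu_b^2=\|b+\kappa v\|^2+\sum_jc_j(2\underline b-c_j)\le1+\kappa^2+4\varepsilon\kappa .$$
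Hence $\nu_b\le1+3\varepsilon\kappa\le1+\kappa$, which closes the induction.

It follows that $\|b^+-b\|\le3\kappa$, that $b_j\ge k^{-1/2}$, and that $|\hat s_j|\le1/b_j\le\sqrt k$. Since $c\ge0$ and $\kappa k\le\varepsilon$,
$$\log(b_j^+/b_j)\ge\kappa(\hat s_j-\ell)-O(\varepsilon\kappa).\tag{8}$$

*Step II: $W$ tracks $U$ in Frobenius norm.* On the unit spectral ball define $\psi(W)=\sum_l\big(1-\sqrt{1-\sigma_l(W)^2}\big)$. Its power series is $\frac12\|W\|_{\rm F}^2$ plus a positive combination of powers of Schatten norms, so $\psi$ is $1$-strongly convex. By von Neumann's trace inequality, $U$ maximizes $\langle M,\cdot\rangle-\tau\psi$ on the ball. With $\omega=\|U-W\|_{\rm F}$, this gives
$$\langle M,U-W\rangle-\tau\psi(U)+\tau\psi(W)\ge\tau\omega^2/2 .$$

Let $A'=D_aW^+D_b$. By (5), $\|A'-A\|_{\mathcal K}\le\eta\omega$ and $\|A^+-A'\|_{\mathcal K}\le4\kappa$. Regularity therefore gives
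$$L(A^+)\le L(A)-\eta\langle M,U-W\rangle+\eta^2\omega^2/2+4\kappa .$$
Set $\Phi=L(A)+\tau\psi(W)$. The last two displays and the convexity of $\psi$ yield
$$\Phi^+\le\Phi-\tfrac12\eta(\tau-\eta)\omega^2+4\kappa=\Phi-\tau^2\omega^2/8+4\kappa .$$
Also $\Phi_0-\Phi_T\le L(0)-L(A_T)\le1\le\kappa T$. Hence $\overline{\omega^2}\le40\kappa/\tau^2$, and
$$\overline\omega\le7\varepsilon\tau^2.\tag{9}$$

*Step III: tracking holds in each row, relative to its scale.* We have $\|G^+-G\|_\circ\le\eta\omega+4\kappa$. The vector $g_i$ is the $i$-th row of $-GD_b$. By (5), both $\|g_i^+-g_i\|$ and $\|M^+-M\|_{\rm F}$ are at most $\eta\omega+8\kappa$.

For symmetric matrices $X,Y$, expanding in their two eigenbases shows that $\|\varphi(X)-\varphi(Y)\|_{\rm F}\le\operatorname{Lip}(\varphi)\|X-Y\|_{\rm F}$. Apply this to the $\tau^{-2}$-Lipschitz function $\varphi(x)=(x^2+\tau^2)^{-1/2}$ and the matrix $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$, whose image has $P$ as a diagonal block. We obtain $\|P^+-P\|_{\rm F}\le\sqrt2\,\tau^{-2}\|M^+-M\|_{\rm F}$. Therefore
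$$\|P^+g_i^+-Pg_i\|=O\big(\tau^{-2}(\eta\omega+\kappa)\big).$$

Let $E=\max_i\|\theta_i-Pg_i\|$. Dropping the factor $a_i/a_i^+$ in (7) changes $\theta_i^+$ by $O(\kappa/\tau^2)$, so
$$E^+\le(1-\eta)E+O\big(\tau^{-2}(\eta\omega+\kappa)\big).$$
Sum this inequality, and use $E_0\le1/\tau$, $T\ge1/\kappa$ and (9):
$$\overline E\le\frac1{\tau\eta T}+O\big(\tau^{-2}(\overline\omega+\kappa/\eta)\big)=O(\varepsilon).\tag{10}$$

*Step IV: comparison with $A^\star$.* Write $A^\star=D_{a^\star}W^\star D_{b^\star}$, and put $p^\star=(a^\star)^2$ and $q^\star=(b^\star)^2$. We claim that
$$\max_j q_j^\star/b_j^2\le k,\qquad \|W^\star D_{b^\star/b}\|_{\rm F}^2\le k.$$
If $b$ is trained, both follow from $b_j^{-2}\le k$. If $b$ is frozen, then $b^\star=b$. In that case we may set to zero the rows of $W^\star$ with $a_i^\star=0$, after which $\|W^\star\|_{\rm F}^2\le\operatorname{rank}W^\star=\operatorname{rank}A^\star\le k$.

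We also have $|r_i-\hat r_i|\le E$ and $\sum_jb_j^2|s_j-\hat s_j|\le\|M\|_{\rm F}\,\omega\le\omega$. Convexity and Lemma B.1 now give
$$2\big(L(A)-L(A^\star)\big)\le-2\ell-2\langle G,A^\star\rangle\le\langle p^\star,\hat r-\ell\rangle+\langle q^\star,\hat s-\ell\rangle+E+k\omega+k\tau .$$
The last three terms have average $O(\varepsilon)$ by (9) and (10).

Since $a_{T,i}\le1$, we have $\sum_{t<T}\log(a_{t+1,i}/a_{t,i})\le\frac12\log m$ for every $i$. By (6), the first term therefore has average at most $\log m/(2\kappa T)+O(\varepsilon)$. The second term vanishes if $b$ is frozen. Otherwise (8) bounds its average by $\log d/(2\kappa T)+O(\varepsilon)$. Adding these bounds proves the theorem. ∎

### B.3 Proofs in Section 2.3

**Lemma B.2** (Smoothed maximum). For $N\ge4$, let $\varrho=1+1/\log N$ and $\Lambda=30N\log N$. For $y\in\mathbb R^N$ define
$$\operatorname{sm}(y)=\max_w\Big\{\langle w,y\rangle-\frac{\|w\|_\varrho^2}{8N}\Big\},$$
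where $w$ ranges over probability vectors. The function $\operatorname{sm}$ is convex and nondecreasing, and its gradient is the unique maximizer $w(y)$. Moreover:

1. $\max_ly_l-\frac1{8N}\le\operatorname{sm}(y)\le\max_ly_l$.
2. $\|w(y)-w(y')\|_1\le\Lambda\|y-y'-c\mathbf 1\|_\infty$ for every real $c$.
3. If $y_j-y_l\ge\frac1{2N}$ for some $j$, then $w_l(y)=0$.

**Proof.** Claim 1 is immediate. The function $\frac12\|w\|_\varrho^2$ is $(\varrho-1)$-strongly convex in $\|\cdot\|_\varrho$ [24], and $\|\cdot\|_1\le e\|\cdot\|_\varrho$ on $\mathbb R^N$. So the penalty is $(4e^2N\log N)^{-1}$-strongly convex in $\|\cdot\|_1$. This gives uniqueness, differentiability and Claim 2, because $4e^2<30$ and $w(y+c\mathbf 1)=w(y)$.

The partial derivatives of the penalty on the simplex lie in $[0,\frac1{4N}]$. Under the hypothesis of Claim 3, moving mass from $l$ to $j$ would therefore increase the objective. ∎

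**Proof of Theorem 2.4.**

*Step I: the loss.* Let $h=\lceil4\Lambda\rceil$. Take an $N\times N$ Hadamard matrix whose first column is $\mathbf 1$. Replace each other column by $h$ copies of itself, each scaled by $h^{-1/2}$. The rows remain orthogonal and have at most $Nh\le121N^2\log N$ entries.

If $a$ is trained, let $u_1,\dots,u_N\in\mathbb R^m$ be these rows padded with zeros, and let $u_0=e_1$. If $a$ is frozen, let $u_0=\dots=u_N=\mathbf 1$. Define $v_0,\dots,v_N\in\mathbb R^d$ in the same way from $b$, and put $Q_l=u_lv_l^\top$. By (4) and the identity $Q_l-Q_0=(u_l-u_0)v_l^\top+u_0(v_l-v_0)^\top$,
$$\|Q_l\|_\circ\le1,\qquad\|Q_l-Q_0\|_\circ\le2h^{-1/2}.$$
Define the convex loss
$$L(A)=\operatorname{sm}(y(A)),\qquad y_l(A)=-\langle Q_l,A\rangle-\frac l{2N}\quad(1\le l\le N).$$

Its gradient is $-\sum_lw_lQ_l=-Q_0-\sum_lw_l(Q_l-Q_0)$. The first form has dual norm at most $1$. The second form and Lemma B.2(2), with $c=-\langle Q_0,A-A'\rangle$, give
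$$\|\nabla L(A)-\nabla L(A')\|_\circ\le\frac{4\Lambda}{h}\|A-A'\|_{\mathcal K}\le\|A-A'\|_{\mathcal K}.$$
So $L$ is regular.

*Step II: the minimizer.* Take $a=u_0/\|u_0\|$, $b=v_0/\|v_0\|$ and $W=ab^\top$. This gives the rank-one matrix $A^\star=u_0v_0^\top/(\|u_0\|_1\|v_0\|_1)\in\mathcal K$. It has $\langle Q_l,A^\star\rangle=1$ for all $l$, which is the largest value possible on $\mathcal K$. By monotonicity $A^\star$ minimizes $L$ over $\mathcal K$, and $L^\star\le-1-\frac1{2N}$.

*Step III: one new direction per step.* Suppose that $a$ is trained and the method is column-confined. The other case is symmetric. We show by induction that the columns of $A_t$ lie in $\operatorname{span}(u_1,\dots,u_t)$.

If this holds at time $t$, then $\langle Q_l,A_t\rangle=0$ for $l>t$ by orthogonality. Hence $y_{t+1}-y_l\ge\frac1{2N}$ for $l\ge t+2$. By Lemma B.2(3), $\nabla L(A_t)$ is a combination of $Q_1,\dots,Q_{t+1}$, which continues the induction.

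For $t<N$ we get $y_N(A_t)=-\frac12$. Therefore $L(A_t)\ge-\frac12-\frac1{8N}\ge L^\star+\frac12$. ∎

**Proof of Theorem 2.5.** We use three standard facts about a $d\times d$ Gaussian matrix: $\mathbb E\|Z\|_{\rm op}\le2\sqrt d$, and, in probability, $\|Z\|_{\rm op}/\sqrt d\to2$ and $\|Z\|_{\rm F}/d\to1$.

*Claim 1.* Let $\Delta=\hat A_1-A^\star$. The matrix $\hat A_1$ is the projection of $Y$ onto a convex set containing $A^\star$, so
$$\|\Delta\|_{\rm F}^2\le\langle Z,\Delta\rangle/\sqrt n\le2\|Z\|_\circ/\sqrt n .$$
Hölder's inequality gives $\|D_aZD_b\|_{\rm nuc}\le\|D_a\|_{\rm F}\|Z\|_{\rm op}\|D_b\|_{\rm F}=\|Z\|_{\rm op}$. Now take expectations.

*Claim 2.* Suppose that $\Delta=\hat A_R-A^\star$ has $\|\Delta\|_{\rm F}\le1/10$. With a frozen side, every element of $\mathcal K$ has Frobenius norm at most $d^{-1/2}$, so $R\ge\sqrt d/2$. Hence $X=\operatorname{polar}(Z)/(2\sqrt d)$ lies in $R\,\mathcal K$, using uniform scale vectors, and $\|X\|_{\rm F}\le1/2$.

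The loss at $\hat A_R$ is at most the loss at $X$. Expanding both gives
$$\frac{\langle Z,X-A^\star-\Delta\rangle}{\sqrt n}\le\frac12\|X-A^\star\|_{\rm F}^2\le\frac98 .$$
Since $\|Z\|_{\rm nuc}\ge\|Z\|_{\rm F}^2/\|Z\|_{\rm op}$, the numerator is at least
$$\frac{\|Z\|_{\rm F}^2}{2\sqrt d\,\|Z\|_{\rm op}}-|Z_{11}|-\frac{\|Z\|_{\rm F}}{10}.$$
This quantity does not depend on $R$, and it exceeds $0.14\,d$ with probability tending to one. As $\sqrt n\le d/10$, we would obtain $1.4\le9/8$, a contradiction. ∎

## Appendix C Proofs in Section 3

### C.1 Proofs in Section 3.1

**Lemma C.1** (Tracking). Let $G_0,\dots,G_{T-1}$ and $G^\star$ be any matrices of dual norm at most $1$. Let $A^\star$ minimize $\langle G^\star,\cdot\rangle$ over $\mathcal K$. Starting from uniform scale vectors, the matrices $S_t$ in (3) satisfy
$$\sum_{t<T}\langle G_t,S_t-A^\star\rangle\le5\log(md)+2+2\sum_{t=1}^{T-1}\|G_t-G_{t-1}\|_\circ+\frac12\sum_{t<T}\|G_t-G^\star\|_\circ^2 .$$

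**Proof.** Write $A^\star=D_{a^\star}W^\star D_{b^\star}$. Put $p=a^2$ and $q=b^2$, and define $p^\star,q^\star$ likewise. At a given step, let $\delta=\|G-G^\star\|_\circ$ and
$$F=\|M\|_{\rm nuc}=-\langle G,S\rangle=\langle p,r\rangle=\langle q,s\rangle\in[0,1].$$
If $a$ is trained, let $\tilde r=\min(r,5)$ and $V=\operatorname{Var}_p(\tilde r)$. If $a$ is frozen, let $\tilde r=r$ and $V=0$. Define $\tilde s$ and $V'$ in the same way from $b$.

*Step I: clipping costs at most $\delta^2/2$.* Let $u$ agree with $a^\star$ on the clipped coordinates $\{i:\tilde r_i<r_i\}$ and vanish elsewhere. Define $v$ from $b^\star$ similarly. These vectors are zero on a frozen side.

Consider the bilinear form $B(x,y)=-\langle G,D_xW^\star D_y\rangle$, and let $B^\star$ be the same form with $G^\star$ in place of $G$. We have
$$B(a^\star,b^\star)=B(a^\star-u,b^\star-v)+B(u,b^\star)+B(a^\star,v)-B(u,v).$$
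Lemma B.1 with $\tau=0$ bounds the first term by
$$\tfrac12\langle p^\star,\tilde r\rangle+\tfrac12\langle q^\star,\tilde s\rangle-\tfrac52\big(\|u\|^2+\|v\|^2\big).$$

If $a$ is trained, then $a^\star$ maximizes the linear function $B^\star(\cdot,b^\star)$ on the unit sphere, with value $\|G^\star\|_\circ$. That function therefore equals $\|G^\star\|_\circ\langle\cdot,a^\star\rangle$. Since $\langle u,a^\star\rangle=\|u\|^2$, (5) gives
$$B(u,b^\star)\le\|u\|^2+\delta\|u\|.$$
This also holds if $a$ is frozen. In the same way, $B(a^\star,v)\le\|v\|^2+\delta\|v\|$. Finally, $|B(u,v)|\le\frac12(\|u\|^2+\|v\|^2)$.

The terms involving $u$ add up to $\delta\|u\|-\|u\|^2\le\delta^2/4$, and the same holds for $v$. Since $F\ge\langle p,\tilde r\rangle$ and $F\ge\langle q,\tilde s\rangle$,
$$\langle G,S-A^\star\rangle\le\tfrac12\langle p^\star-p,\tilde r\rangle+\tfrac12\langle q^\star-q,\tilde s\rangle+\tfrac12\delta^2 .\tag{11}$$

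*Step II: regret of the budgets.* On a trained side, $p_i^+$ is proportional to $p_ie^{\tilde r_i/10}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\log\frac{p_i^+}{p_i}\ge\frac{\tilde r_i-\langle p,\tilde r\rangle}{10}-\frac V{100}.$$
Average with weights $p^\star$ and sum over time:
$$\sum_{t<T}\langle p^\star-p_t,\tilde r_t\rangle\le10\log m+\frac1{10}\sum_{t<T}V_t .\tag{12}$$
On a frozen side the left side is zero, so (12) still holds. The analogous bound holds for $q$.

*Step III: the variances are summable.* Let $a$ be trained. Put $z=a^+/a$ and $\Delta a=a^+-a$. Then $z_i=\varphi(\tilde r_i)$, where $\varphi(x)=e^{x/20}/\nu$ with a normalizer $\nu\in[1,e^{1/4}]$. On $[0,5]$ we have $0.038\le\varphi'\le0.065$.

Recall that $\operatorname{Cov}_p(z,r)=\frac12\sum_{i,l}p_ip_l(z_i-z_l)(r_i-r_l)$. Clipping is nondecreasing and $1$-Lipschitz, so this formula gives
$$\operatorname{Cov}_p(z,r)\ge0.038\,V,\qquad\operatorname{Var}_p(z)\le0.065^2\,V .$$
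Since $\mathbb E_pz^2=1$ and $0\le\mathbb E_pz\le1$,
$$\|\Delta a\|^2=2(1-\mathbb E_pz)\le2\operatorname{Var}_p(z)\le0.009\,V,$$
$$\langle\Delta a,a\odot r\rangle=\mathbb E_p[(z-1)r]=\operatorname{Cov}_p(z,r)-\tfrac F2\|\Delta a\|^2 .$$
It follows that $\langle\Delta a,a\odot r\rangle-\frac12\|\Delta a\|^2\ge0.029\,V\ge V/40$. This also holds on a frozen side, and the same argument applies to $b$.

Testing the nuclear norm against the old direction $U$ and using (5), we get
$$
\begin{aligned}
\|D_{a^+}GD_{b^+}\|_{\rm nuc}&\ge-\langle G,D_{a^+}UD_{b^+}\rangle\\
&\ge F+\langle\Delta a,a\odot r\rangle+\langle\Delta b,b\odot s\rangle-\|\Delta a\|\,\|\Delta b\|\ \ge\ F+\frac{V+V'}{40}.
\end{aligned}
$$
With the convention $G_T=G_{T-1}$, this gives $F_{t+1}\ge F_t+(V_t+V_t')/40-\|G_{t+1}-G_t\|_\circ$. Since $F_t\in[0,1]$,
$$\sum_{t<T}(V_t+V_t')\le40\Big(1+\sum_{t=1}^{T-1}\|G_t-G_{t-1}\|_\circ\Big).$$
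Substituting this and (12) into the sum of (11) proves the lemma. ∎

**Proof of Theorem 3.1.** Let $A^\star$ minimize $L$ over $\mathcal K$, and let $G^\star=\nabla L(A^\star)$. Then $A^\star$ minimizes $\langle G^\star,\cdot\rangle$ over $\mathcal K$. Put $e_t=L(A_t)-L^\star$ and $\delta_t=\|\nabla L(A_t)-G^\star\|_\circ$.

A convex function whose gradient is $1$-Lipschitz on the whole space, in any norm, satisfies [25, Theorem 2.1.5]
$$L(A^\star)\ge L(A_t)+\langle\nabla L(A_t),A^\star-A_t\rangle+\delta_t^2/2 .$$
Since $\|S_t-A_t\|_{\mathcal K}\le2$, smoothness gives $e_{t+1}\le e_t+\eta_t\langle\nabla L(A_t),S_t-A_t\rangle+2\eta_t^2$. Combining the two inequalities and multiplying by $t+1$,
$$(t+1)e_{t+1}\le te_t+\langle G_t,S_t-A^\star\rangle+2\zeta_t-\frac{\delta_t^2}2+\frac2{t+1}.$$

Sum over $t<T$ and apply Lemma C.1 with the bounds
$$\|G_t-G_{t-1}\|_\circ\le\frac2t+\zeta_t+\zeta_{t-1},\qquad\frac12\|G_t-G^\star\|_\circ^2\le\frac{\delta_t^2}2+2\zeta_t .$$
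The second bound holds because the two distances are at most $2$ and differ by at most $\zeta_t$. The terms $\delta_t^2/2$ cancel, leaving
$$Te_T\le5\log(md)+2+6(1+\log T)+8\sum_{t<T}\zeta_t .\qquad∎$$

**Proof of Theorem 3.2.** On the product space, $\|\cdot\|_{\mathcal K}$ is the maximum of the layer norms, and $\|\cdot\|_\circ$ is the sum of their duals. Consider one block of $N\ge2$ steps, indexed from $0$, and write $\eta=\varepsilon/N$. Within the block,
$$\|G_t-G_0\|_\circ\le\|A_t-A_0\|_{\mathcal K}\le2\varepsilon,\qquad\|G_t-G_{t-1}\|_\circ\le2\eta.$$

Let $A^\star$ minimize $\langle G_0,\cdot\rangle$ over $\mathcal K$. Apply Lemma C.1 to each layer with $G^\star=G_0$ and add the results:
$$\sum_{t<N}\langle G_t,S_t-A^\star\rangle\le H+4\varepsilon+2\varepsilon^2N\le5\varepsilon N .$$
Moreover,
$$\langle G_t,A^\star-A_t\rangle=-\operatorname{gap}(A_0)+\langle G_0,A_0-A_t\rangle+\langle G_t-G_0,A^\star-A_t\rangle\le-\operatorname{gap}(A_0)+6\varepsilon .$$
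Smoothness now gives
$$L(A_N)-L(A_0)\le\eta\sum_{t<N}\langle G_t,S_t-A_t\rangle+2\eta^2N\le\varepsilon\big(12\varepsilon-\operatorname{gap}(A_0)\big).$$
The loss can fall by at most $1$ from its value at zero. So the average gap at the starts of the first $\lceil\varepsilon^{-2}\rceil$ blocks is at most $13\varepsilon$. ∎

### C.2 Proofs in Section 3.2

**Proof of Theorem 3.3.** Let $h_1,\dots,h_N$ be the rows of an $N\times N$ Hadamard matrix, and let $Q_l$ be $h_lh_l^\top$ padded with zeros to size $m\times d$. By (4), $\|Q_l\|_\circ\le1$. For a permutation $\pi$ and signs $\xi_1,\dots,\xi_N$, define
$$L(A)=\Lambda^{-1}\operatorname{sm}(y(A)),\qquad y_l(A)=\xi_l\langle Q_{\pi(l)},A\rangle-\frac l{2N}.$$
By Lemma B.2, this loss is convex and regular.

We choose $\pi$ and $\xi$ as the method runs. When it outputs $A_{l-1}$, let $\pi(l)$ be an unused index $j$ that maximizes $|\langle Q_j,A_{l-1}\rangle|$. Choose $\xi_l$ so that $\xi_l\langle Q_{\pi(l)},A_{l-1}\rangle\ge0$.

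Whatever is chosen later, $y_l-y_{l'}\ge\frac1{2N}$ holds at $A_{l-1}$ for every $l'>l$. By Lemma B.2(3), the maximizer $w$ at this point is supported on the first $l$ coordinates. The value and gradient at $A_{l-1}$ therefore depend only on the first $l$ choices, so all answers agree with the final loss. For every $l\le N$,
$$\Lambda L(A_{l-1})\ge y_l(A_{l-1})-\frac1{8N}\ge-\frac12-\frac1{8N}.$$

The matrix $N^{-1}\sum_l\xi_lQ_{\pi(l)}$ has spectral norm $1$. Taking $a$ and $b$ uniform on the first $N$ coordinates shows that $A=-N^{-2}\sum_l\xi_lQ_{\pi(l)}$ lies in $\mathcal K$. At this point $y_l=-1-\frac l{2N}$, so $\Lambda L^\star\le-1-\frac1{2N}$. Hence $L(A_{l-1})-L^\star\ge1/(2\Lambda)=1/(60N\log N)$. ∎
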